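\documentclass{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Rg}{\mathcal R\!g}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{A Note on Which Arm Soft-max Picks, and on its Worst-Case Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The soft-max o.d.e.\ for bandit problems has a logarithmic regret bound that does not involve the gaps between arms \cite{W20}. Guarantees for the stochastic algorithm either hold the rewards fixed or need a learning rate that is small relative to the gaps \cite{B25,JO26,L26a,L26b,M24}. We ask what the stochastic algorithm does uniformly over the rewards. For any number of arms and any learning rate $\alpha/\log^\kappa t$, $\kappa\ge0$, we find the asymptotic law of the arm that it favours at time $T$ in closed form: it picks as if it saw the mean rewards through independent generalized logistic noise. We deduce that the worst-case regret has order $T/\log^{1+\kappa}T$, and we find the exact constant and the worst instance.
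\end{abstract}

\noindent\hrulefill

\head{Multi-arm bandits.}
Let $\mathcal A$ be a set of $N\ge2$ arms. Each play of arm $a$ returns an independent $\{0,1\}$ reward with mean $r_a$. Write $a^\star$ for an optimal arm, $r^\star$ for its mean, and $\Delta_a=r^\star-r_a$.

\head{Soft-max policy gradient.}
Start from $w(0)=0$. At time $t$ the algorithm draws $A_t$ from $p_a(t)=e^{w_a(t)}/Z(t)$, where $Z=\sum_a e^{w_a}$. It receives $R_t$ and sets
\[
w(t+1)=w(t)+\alpha_t(R_t-B)\big(e_{A_t}-p(t)\big),\qquad \alpha_t=\frac{\alpha}{\log^\kappa(e+t)} .
\]
Here $e_a$ is a unit vector, and $\alpha>0$, $\kappa\ge0$ and the baseline $B\in[0,1]$ are arbitrary constants. So $\kappa=0$ is a constant learning rate and $\kappa=1$ is the schedule proposed in \cite{W20}. The \emph{leading arm} $a_\star(t)$ is the arm of highest probability, with ties broken in a fixed order, and $q(t)=1-p_{a_\star(t)}(t)$.

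For an arm of mean $x$, the second moment of $R_t-B$ is
\[
v(x)=x(1-B)^2+(1-x)B^2 .
\]
The means range over a closed interval $J\subset[0,1]$, of positive length, on which $v>0$. We may take $J=[0,1]$ when $0<B<1$, and any $J$ not containing $0$ when $B=0$. Put $v^\star=v(r^\star)$ and $\bar v=\max_J v$.

\head{Regret.}
Let $rg(t)=\sum_a\Delta_ap_a(t)$ and $\Rg(T)=\E\sum_{t<T}rg(t)$. For the o.d.e., Walton \cite{W20} bounds the regret by about $(N^2/\alpha)\log T$ whatever the rewards. He notes that the difficulty in the stochastic case is to make the optimal arm become the leading arm.

For fixed distinct means this eventually happens at every constant learning rate \cite{M24}. The regret is logarithmic or polylogarithmic when $\alpha$ is small relative to the gaps \cite{B25,JO26,L26a,L26b}, and it can be polynomial otherwise \cite{B25}. For a diffusion model with logarithmically many arms, \cite{L26a} gives a lower bound of order $T$ times the smallest gap.

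Our question is: \emph{what is the law of $a_\star(T)$, as a function of the rewards?} We know of no earlier answer, nor of an earlier asymptotic formula for $\sup_r\Rg(T)$. Theorems \ref{law} and \ref{worst} give both.

\head{A choice model.}
Let $\xi_a$, $a\in\mathcal A$, be independent with distribution function
\[
F(x)=(1+e^{-x})^{-\beta},\qquad \beta=\frac1{N(1+\kappa)} .
\]
For $g$ in the compact set $\mathcal D=\{g\in[0,\infty]^{\mathcal A}:\min_a g_a=0\}$, let $\pi_b(g)$ be the probability that $b$ maximizes $\xi_a-g_a$. That is,
\begin{equation}\label{pi}
\pi_b(g)=\int_{\mathbb R}\ell_b(x)\Pi(x)\,dx,\qquad
\ell_b(x)=\frac{\beta}{1+e^{x+g_b}},\qquad \Pi(x)=\prod_aF(x+g_a).
\end{equation}
The function $\pi$ is continuous on $\mathcal D$, and arms with $g_a=\infty$ drop out of it.

\head{The leading arm.}
From now on $L=\log T$, and the scaled gaps at horizon $T$ are
\[
g_a=\frac{2\Delta_aL}{\alpha_Tv^\star}.
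\]

\begin{theorem}\label{law}
As $T\to\infty$, uniformly over $r\in J^N$, we have $\E q(T)\to0$ and
\[
\Prb\big(a_\star(T)=b\big)-\pi_b(g)\to0,\qquad b\in\mathcal A .
\]
\end{theorem}

The proof has three parts. First, $\pi$ solves a linear differential equation. Second, the rescaled weights stay near the edges of a growing simplex. Third, gambler's ruin along those edges shows that the law of the leading arm approximately solves the same equation.

\head{An o.d.e.\ for the choice model.}
Let $\psi(x)=x/(1-e^{-x})$, with $\psi(0)=1$. Given $\bar g\in\mathcal D$, let $\G=\{a:\bar g_a<\infty\}$ and define a matrix on $\G$ by
\[
Q_{ab}(s)=\frac{\psi\big((\bar g_a-\bar g_b)s^{1+\kappa}\big)}{Ns}\quad(a\ne b),\qquad Q_{aa}(s)=-\sum_{b\ne a}Q_{ab}(s).
\]

\begin{lemma}\label{ode}
The row vector $f(s)=(\pi_b(s^{1+\kappa}\bar g):b\in\G)$ satisfies $f'(s)=f(s)Q(s)$ for $s>0$.
\end{lemma}

\begin{proof}
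Regard \eqref{pi} as a function of $g\in\mathbb R^{\G}$. It is unchanged when a constant is added to every $g_a$. So differentiating under the integral gives
\begin{equation}\label{deriv}
\frac{\partial\pi_b}{\partial g_a}=m_{ab}:=\int\ell_a\ell_b\Pi\,dx\quad(a\neq b),\qquad
\frac{\partial\pi_b}{\partial g_b}=-\sum_{a\ne b}m_{ab}.
\end{equation}
Integrating the identity $(e^{g_a}-e^{g_b})\ell_a\ell_b=\beta(e^{g_a}\ell_a-e^{g_b}\ell_b)$ against $\Pi$ gives
\[
(g_a-g_b)m_{ab}=\beta\big[\pi_a\psi(g_a-g_b)-\pi_b\psi(g_b-g_a)\big],
\]
where both sides vanish if $g_a=g_b$. By \eqref{deriv}, $f_b'(s)=\frac{1+\kappa}{s}\sum_{a\ne b}(g_a-g_b)m_{ab}$, evaluated at $g=s^{1+\kappa}\bar g$. Finally, $(1+\kappa)\beta=1/N$.
\end{proof}

\head{Rescaled weights.}
Below, $|\cdot|$ is the maximum norm and $\E_t$ is expectation given the plays before time $t$. The positive constants $c,C$ may change from line to line. Until stated otherwise they depend only on $N,\alpha,\kappa,B,J$.

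The step $D=w(t+1)-w(t)$ has $|D|\le\alpha_t$ and $\sum_aD_a=0$, so $\sum_aw_a(t)=0$. For any vector $x$,
\begin{align}
\E_t\langle x,D\rangle&=\alpha_t\sum_{a<b}p_ap_b(x_a-x_b)(r_a-r_b),\label{m1}\\
\E_t\langle x,D\rangle^2&=\alpha_t^2\sum_ap_av(r_a)\big(x_a-\langle p,x\rangle\big)^2 .\label{m2}
\end{align}
The quantity \eqref{m2} lies between $c$ and $1$ times $\alpha_t^2\sum_{a<b}p_ap_b(x_a-x_b)^2$. Also $q/N\le\sum_{a<b}p_ap_b\le q$. For $t\ge1$ define
\[
s(t)=\frac{\log t}{L},\qquad z_a(t)=\frac{w_a(t)}{L}+\frac{s(t)}N .
\]
Then $\sum_az_a(t)=s(t)$ and $p_a/p_b=T^{z_a-z_b}$. We measure the noise and the drift of $z$ by
\[
\mu_t=\frac{\alpha_t^2q(t)}{L^2},\qquad
\nu_t=\frac{\alpha_t}{L}\sum_{a<b}p_ap_b|r_a-r_b|,\qquad
\delta_t=s(t+1)-s(t)\le\frac1{tL}.
\]

\begin{lemma}\label{floor}
We have $\E\sum_{t<T}(\mu_t+\nu_t)\le C$, and so $\E\sum_{t<T}q(t)\le CL^{2+2\kappa}$. For $\epsilon\in(0,1)$, the event
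\[
\mathcal E_\epsilon=\Big\{\sum_{t<T}q(t)\le \tfrac12T^\epsilon,\ \text{ and }\ z_a(t)\ge-\epsilon\text{ for all $a$ and }1\le t\le T\Big\}
\]
has probability at least $1-CL^{3+2\kappa}T^{-\epsilon}$.
\end{lemma}

\begin{proof}
As in \cite{L26a,L26b}, we start from the function $e^{-w_a}$. Since $\E_t|D_a|\le2\alpha p_a$, its drift is at most $Ce^{-w_a}p_a=C/Z$. The weights sum to zero, so $1/Z=(\prod_ap_a)^{1/N}\le q^{1-1/N}$. Optional stopping gives
\begin{equation}\label{maximal}
\Prb\Big(\max_{t\le n}e^{-w_a(t)}\ge y\Big)\le\frac1y\Big(1+C\,\E\sum_{t<n}q(t)^{1-1/N}\Big).
\end{equation}
In particular, the first time $\tau$ at which some weight is below $-3L$ has $\Prb(\tau\le T)\le CT^{-2}$.

Number the arms by decreasing mean and let $U=w_1+\dots+w_k$. Before $\tau$ we have $|U|\le3NL$. By \eqref{m1} and \eqref{m2}, the drift of $(U+4NL)^2$ is then at least
\[
\sum_{a\le k<b}p_ap_b\big[2NL\alpha_t(r_a-r_b)+c\alpha_t^2\big].
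\]
At time $\tau\wedge T$ this square is at most $CL^2$. Every pair of arms is separated by some $k$, so summing over $k$ gives $\E\sum_{t<\tau\wedge T}(\mu_t+\nu_t)\le C$. The remaining times contribute at most $CT\,\Prb(\tau\le T)\le C$.

Markov's inequality now handles the first condition in $\mathcal E_\epsilon$. For $1\le n\le T$, Jensen's inequality bounds the bracket in \eqref{maximal} by $Cn^{1/N}L^{2+2\kappa}$. If $z_a(t)<-\epsilon$ and $t\ge2^j$, then $e^{-w_a(t)}>2^{j/N}T^\epsilon$. So each block $[2^j,2^{j+1}\wedge T]$ contains such a time with probability at most $CL^{2+2\kappa}T^{-\epsilon}$. There are at most $CL$ blocks.
\end{proof}

Given $\epsilon$, assume that $T^\epsilon\ge\max(N,4)$, and call $t\ge1$ \emph{quiet} if $q(t)\le T^\epsilon/t$. On $\mathcal E_\epsilon$,
\begin{gather}
\text{every interval $[n,2n)$ with $2\le 2n\le T$ contains a quiet time},\label{dense}\\
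|z(t)-s(t)e_{a_\star(t)}|\le2N\epsilon\quad\text{at every quiet time }t\le T.\label{corner}
\end{gather}
Indeed, an interval without a quiet time would have $\sum q>T^\epsilon/2$. At a quiet time, $p_a/p_{a_\star}\le NT^\epsilon/t$ for $a\ne a_\star$, so $z_{a_\star}\ge s(t)-3\epsilon$. The coordinates are at least $-\epsilon$ and sum to $s(t)$, which gives \eqref{corner}.

\head{Arms with a large gap.}
Suppose that $\mathcal A$ is split into non-empty sets $\G$ and $\HH$, with $r_a-r_b\ge d>0$ for all $a\in\G$ and $b\in\HH$. Let $V=\sum_{b\in\HH}w_b$ and $\chi=\exp(-\epsilon^{1+\kappa}dL/\alpha_T)$.

\begin{lemma}\label{bad}
(i) For a stopping time $\tau\ge T^\epsilon$, the probability that $V(t)>V(\tau)+\epsilon L$ for some $t\ge\tau$ is at most $\chi$.

(ii) There is $K\ge2$, depending only on $N$, such that with probability at least $\Prb(\mathcal E_\epsilon)-\chi$, every quiet time $t\le T$ with $s(t)\ge K\epsilon$ has $a_\star(t)\in\G$.
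\end{lemma}

\begin{proof}
Put $\lambda=\epsilon^\kappa d/\alpha_T$. For $t\ge T^\epsilon$ we have $\alpha_t\le\epsilon^{-\kappa}\alpha_T$, so $\lambda\alpha_t\le d\le1$. The steps of $V$ have size at most $\alpha_t$. Using $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\E_te^{\lambda(V(t+1)-V(t))}\le1+\lambda\alpha_t(\lambda\alpha_t-d)\sum_{a\in\G,\,b\in\HH}p_ap_b\le1 .
\]
The maximal inequality for non-negative supermartingales gives (i).

Apply (i) with $\tau=\lceil T^\epsilon\rceil$. On $\mathcal E_\epsilon$ we have $V(\tau)/L\le(N+2)\epsilon$. So, outside the event in (i), $V(t)/L\le(N+3)\epsilon$ for all $t\geq\tau$. At a quiet time with $a_\star(t)\in\HH$, however, \eqref{corner} gives
\[
\frac{V(t)}L=\sum_{b\in\HH}z_b(t)-\frac{|\HH|s(t)}N\ge\frac{s(t)}N-2N^2\epsilon .
\]
These bounds are incompatible when $s(t)\ge K\epsilon$ and $K$ is large.
\end{proof}

\head{Reduction to edges.}
By compactness, it suffices to prove Theorem \ref{law} along a sequence of horizons $T\to\infty$ and means $r=r^{(T)}$ for which $g\to\bar g\in\mathcal D$. Fix such a sequence. Let $\G=\{a:\bar g_a<\infty\}$, let $\HH$ be its complement, and let
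\[
\K_s=\{(s-x)e_a+xe_b:\ a,b\in\G,\ 0\le x\le s\}.
\]

\begin{lemma}\label{edges}
$\max_{1\le t\le T}\operatorname{dist}(z(t),\K_{s(t)})\to0$ in probability.
\end{lemma}

\begin{proof}
Fix a small $\epsilon$ and work on $\mathcal E_\epsilon$. It suffices to show, with probability tending to one, that at all times $t\le T$ the coordinates in $\HH$ and the third largest coordinate are at most $C\epsilon$. Over any initial range $s(t)\le C\epsilon$ this is immediate, with a larger constant.

For integers $1\le k\le1/\epsilon$, let $\tau_k$ be the first quiet time that is at least $T^{k\epsilon}$. By \eqref{dense}, for each $t\le T$ with $s(t)\ge3\epsilon$, the index $k=\lfloor s(t)/\epsilon\rfloor-1$ satisfies
\begin{equation}\label{recent}
\tau_k\le t,\qquad s(t)-s(\tau_k)\le2\epsilon .
\end{equation}

If $\HH$ is non-empty then $dL/\alpha_T\to\infty$, so $\chi\to0$. Apply Lemma \ref{bad}(ii), and apply Lemma \ref{bad}(i) at each $\tau_k$. By \eqref{corner}, $\sum_{\HH}z_b(\tau_k)\le C\epsilon$ whenever $k\ge K$ and $\tau_k\le T$. By \eqref{recent}, this sum grows by at most $3\epsilon$ from $\tau_k$ to $t$. This proves the claim for $\HH$.

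The leading coordinate is at least $s(t)/N$. Hence, once $s(t)\ge C\epsilon$, each arm of $\HH$ has probability at most $T^{-\epsilon}$, and
\begin{equation}\label{smallrg}
rg(t)\le NT^{-\epsilon}+\max_{a\in\G}\Delta_a=o(\alpha_T).
\end{equation}
This also holds when $\HH$ is empty.

Now take any three arms and let $Y$ be the sum of $e^{-w_a}$ over them. To examine one step, label them so that $p_1\ge p_2\ge p_3$, and put $\rho_a=e^{-w_a}/Y$. Then $p_2\le1/2$ and $\rho_3\ge1/3$. The product $\rho_ap_a=1/(YZ)=:\omega$ is the same for all three arms.

The increment of $\log Y$ is $X=\Lambda(1)$, where $\Lambda(x)=\log\sum_a\rho_ae^{-xD_a}$. For $x\in[0,1]$, $\Lambda'(x)$ and $\Lambda''(x)$ are the mean and variance of $-D_a$ under weights within a factor $e^{2\alpha}$ of $\rho$. Therefore
\[
X\ge-\sum_a\rho_aD_a+c\rho_2\rho_3(D_2-D_3)^2,\qquad X^2\le C\sum_a\rho_aD_a^2 .
\]
By \eqref{m1} and \eqref{m2}, $\E_tD_a\le\alpha_tp_a\,rg(t)$, $\E_tD_a^2\le\alpha_t^2p_a$ and $\E_t(D_2-D_3)^2\ge c\alpha_t^2p_2(1-p_2)$. So
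\[
\E_tX\ge\omega\alpha_t\big(c\alpha_t-3\,rg(t)\big),\qquad \E_tX^2\le C\omega\alpha_t^2,\qquad |X|\le\alpha .
\]
Thus there are constants $c_0,\lambda>0$ such that $\E_te^{-\lambda X}\le1$ whenever $rg(t)\le c_0\alpha_t$.

It follows that $Y^{-\lambda}$, started at $\tau_k$ and stopped when this condition fails, is a supermartingale. With probability at least $1-T^{-\lambda\epsilon}$, $Y$ stays above $T^{-\epsilon}Y(\tau_k)$ until the stopping time. For $k\ge C$, \eqref{smallrg} shows that, with probability tending to one, no stopping occurs before $T$. Then \eqref{corner} and \eqref{recent} give, with minima over the three arms,
\[
\min z_a(t)\le\min z_a(\tau_k)+3\epsilon+\frac{\log3}{L}\le C\epsilon .
\]
A union bound over $k$ and over triples completes the proof.
\end{proof}

\head{Gambler's ruin along the edges.}
For distinct $a,b\in\G$ and $s>0$, put
\[
\theta_{ab}(s)=(\bar g_a-\bar g_b)s^\kappa,\qquad
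S_{ab}(x,s)=\frac{\int_0^xe^{-\theta_{ab}(s)y}dy}{\int_0^se^{-\theta_{ab}(s)y}dy}.
\]
The function $S_{ab}-x/s$ vanishes at $x=0$ and $x=s$. So it equals $x(s-x)k_{ab}(x,s)$, with $k_{ab}$ smooth on $\mathbb R\times(0,\infty)$. For $b\in\G$, define
\[
h_b(z)=\frac{z_b}{z_\G}+\sum_{a\in\G\setminus\{b\}}z_az_b\,k_{ab}(z_b,z_\G),\qquad z_\G=\sum_{a\in\G}z_a .
\]
Fix $\eta\in(0,1)$. After multiplying by a cutoff that equals one near $\bigcup_{\eta\le s\le1}\K_s$, we may assume that $h_b$ is a smooth, compactly supported function of $(z_a:a\in\G)$.

Let $\eta\le s\le1$. At the point $(s-x)e_a+xe_b$ we have $h_b=S_{ab}(x,s)$ and $h_a=1-h_b$, and the other components of $h$ vanish. So $h$ is a probability vector on $\K_s$. On that edge, with $\partial$ the derivative in the direction $e_b-e_a$,
\begin{equation}\label{harmonic}
\partial^2h+\theta_{ab}(s)\,\partial h=0 .
\end{equation}
To differentiate at a corner, note that $se_a+ye_b\in\K_{s+y}$ for $y\ge0$, and that $\partial_xS_{ab}(0,s)=NQ_{ab}(s)$. For all $a,b\in\G$ this gives
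\begin{equation}\label{vertex}
\frac{\partial h_b}{\partial z_a}(se_a)=0,\qquad \frac1N\sum_{i\in\mathcal A}\frac{\partial h_b}{\partial z_i}(se_a)=Q_{ab}(s).
\end{equation}

Let $0<\epsilon<\eta/(4N)$ and $t_0=\lceil T^\eta\rceil$. Let $\sigma$ be the first $t\ge t_0$ with $\operatorname{dist}(z(t),\K_{s(t)})>\epsilon$, capped at $T$. By Lemma \ref{edges}, $\Prb(\sigma<T)\to0$. In the next two proofs, $O(\cdot)$ may depend on $\eta$ and $\bar g$ but not on $\epsilon$. The $o(\cdot)$ terms are as $T\to\infty$, uniformly in $t$.

\begin{lemma}\label{dynkin}
Regarding $h$ as a row vector,
\[
\E\sum_{t=t_0}^{\sigma-1}\Big|\E_th(z(t+1))-h(z(t))-\delta_t\,h(z(t))Q(s(t))\Big|=O(\epsilon)+o(1).
\]
\end{lemma}

\begin{proof}
The increment of $z$ is $D/L+\delta_t\mathbf 1/N$. By Taylor's theorem, the drift of $h_b(z(t))$ is
\[
\underbrace{\frac{\delta_t}N\langle\mathbf 1,\nabla h_b\rangle}_{\mathrm{I}}
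+\underbrace{\frac1L\E_t\langle\nabla h_b,D\rangle}_{\mathrm{II}}
+\underbrace{\frac1{2L^2}\E_t\langle D,\nabla^2h_b\,D\rangle}_{\mathrm{III}}
+O\Big(\frac{\mu_t+\delta_t}L\Big).
\]
Let $t_0\le t<\sigma$ and $s=s(t)$. Let $a$ be the leading arm and $a'$ the runner-up. Since $z_a\ge\eta/N>\epsilon$, we have $a\in\G$.

\emph{Edge case: $z_{a'}\ge2\epsilon$.} Here $a'\in\G$, and $z$ is within $\epsilon$ of the edge from $se_a$ to $se_{a'}$. Every other arm has probability at most $T^{-\epsilon}q$, which is $o(\mu_t)$. Also $v(r_a)$ and $v(r_{a'})$ equal $v^\star+o(1)$. Because $\alpha_T/\alpha_t=s^\kappa+o(1)$,
\[
r_{a'}-r_a=\frac{\alpha_tv^\star}{2L}\big(\theta_{aa'}(s)+o(1)\big).
\]
So \eqref{m1}, \eqref{m2} and \eqref{harmonic} give, with $\partial$ in the direction $e_{a'}-e_a$,
\[
\mathrm{II}+\mathrm{III}=\frac{\alpha_t^2v^\star p_ap_{a'}}{2L^2}\big[\partial^2h_b+\theta_{aa'}(s)\partial h_b\big](z)+o(\mu_t)=\big(O(\epsilon)+o(1)\big)\mu_t .
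\]
Moreover $z_a\le s+\epsilon$, so $q\ge p_aT^{z_{a'}-z_a}\ge T^\epsilon/(Nt)$. Hence $\delta_t=o(\mu_t)$, which accounts for both I and $\delta_thQ$.

\emph{Corner case: $z_{a'}<2\epsilon$.} Here $|z-se_a|\le2N\epsilon$, so \eqref{vertex} gives $\mathrm I=\delta_t(hQ)_b+O(\epsilon\delta_t)$. By \eqref{m2}, $\mathrm{III}=O(\mu_t)$. Split II into pairs of arms as in \eqref{m1}:
\begin{itemize}
\item Pairs within $\G$ contribute $O(\mu_t)$, since their means differ by $O(\alpha_T/L)$.
\item Other pairs not containing $a$ contribute $O(q^2)=o(\mu_t)$, since $q\le NT^{-\eta/(2N)}$.
\item Pairs $\{a,i\}$ with $i\in\HH$ contribute $O(\epsilon\nu_t)$, since $h$ does not depend on $z_i$ and $\partial h_b/\partial z_a=O(\epsilon)$ by \eqref{vertex}.
\end{itemize}

In both cases the summand in the lemma is at most
\[
\big(O(\epsilon)+o(1)\big)(\mu_t+\nu_t+\delta_t)+O(\mu_t)\,\mathbb I\{\text{corner case}\}.
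\]
Lemma \ref{floor} and $\sum_t\delta_t\le1$ handle the first term. For the second, let $\phi$ be the convex function with $\phi(x)=x^2/2$ on $[-3\epsilon,3\epsilon]$ and $|\phi'|=3\epsilon$ elsewhere. Once $\alpha/L\le\epsilon$, each arm $i$ satisfies
\[
\E_t\phi(z_i(t+1))-\phi(z_i(t))\ge\frac{\E_tD_i^2}{2L^2}\,\mathbb I\{|z_i(t)|\le2\epsilon\}-3\epsilon(\nu_t+\delta_t).
\]
Also $\phi(z_i(\sigma))-\phi(z_i(t_0))=O(\epsilon)$. In the corner case, every $i\ne a$ has $|z_i|\le2\epsilon$ and $\E_tD_i^2\ge c\alpha_t^2p_i$. Summing over $i$ and $t$ gives $\E\sum_{t_0\le t<\sigma}\mu_t\,\mathbb I\{\text{corner case}\}=O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
Let $y(t)=\E h(z(t\wedge\sigma))-f(s(t))$, with $f$ as in Lemma \ref{ode}. Lemmas \ref{ode} and \ref{dynkin}, together with $\Prb(\sigma<T)\to0$, give
\[
y(t)=y(t_0)+\sum_{u=t_0}^{t-1}\delta_u\,y(u)Q(s(u))+O(\epsilon)+o(1),\qquad t_0\le t\le T.
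\]
By Gronwall's inequality,
\[
y(T)=y(t_0)\prod_{u=t_0}^{T-1}\big(I+\delta_uQ(s(u))\big)+O(\epsilon)+o(1).
\]
For large $T$, each factor is a stochastic matrix whose entries are all at least $c_1\delta_u/s(u)$, where $c_1>0$ depends only on $N$ and $\bar g$. So the product multiplies the $\ell^1$ distance between probability vectors by at most $\exp(-c_1\sum_u\delta_u/s(u))\le s(t_0)^{c_1}$. Up to $O(\epsilon)+o(1)$, the vector $y(t_0)$ is a difference of probability vectors. Letting $T\to\infty$ and then $\epsilon\to0$,
\begin{equation}\label{mean}
\limsup\big|\E h_b(z(T))-\pi_b(\bar g)\big|\le2\eta^{c_1},\qquad b\in\G .
\end{equation}

It remains to place $z(T)$ near a corner. Let $\tau$ be the first quiet time that is at least $\lfloor T/2\rfloor$. By \eqref{dense} and \eqref{corner}, with probability tending to one we have $\tau<\sigma=T$, the arm $b=a_\star(\tau)$ lies in $\G$, and $h_b(z(\tau))=1+O(\epsilon)$. The sum of $\delta_t$ over $[\tau,T)$ is $o(1)$. So optional stopping and Lemma \ref{dynkin} give
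\[
\sum_{b\in\G}\E\big[1-h_b(z(T));\ \tau<\sigma,\ a_\star(\tau)=b\big]=O(\epsilon)+o(1).
\]
On $\K_1$ we have $1-h_b(z)\ge c_2|z-e_b|$ for some $c_2>0$ depending only on $\bar g$. Since $\epsilon$ is arbitrary, Lemma \ref{edges} shows that the distance from $z(T)$ to $\{e_b:b\in\G\}$ tends to zero in probability.

Therefore $\E q(T)\to0$, $\Prb(a_\star(T)\in\HH)\to0$, and $\E h_b(z(T))-\Prb(a_\star(T)=b)\to0$ for $b\in\G$. Now let $\eta\to0$ in \eqref{mean}.
\end{proof}

\noindent\hrulefill

\head{The worst case.}
We now give the stochastic counterpart of the gap-free bound in \cite{W20}. In the choice model, the probability of a wrong choice at $g=(0,x,\dots,x)$ is
\[
u(x)=1-\beta\int_0^\infty(1+y)^{-1-\beta}(1+e^{-x}y)^{-(N-1)\beta}\,dy .
\]
Let $\Gamma=\max_{x>0}x\,u(x)$, and let $\mathcal L(g)=\sum_bg_b\pi_b(g)$, with $\infty\cdot0=0$.

\begin{theorem}\label{worst}
As $T\to\infty$, uniformly over $r\in J^N$,
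\[
\Rg(T)=\frac{v^\star\alpha_TT}{2\log T}\big(\mathcal L(g)+o(1)\big).
\]
Every maximizer of $\mathcal L$ on $\mathcal D$ is a permutation of $(0,x,\dots,x)$ for some $0<x<\infty$, and
\[
\sup_{r\in J^N}\Rg(T)\sim\frac{\alpha\bar v\,\Gamma}{2}\,\frac{T}{(\log T)^{1+\kappa}} .
\]
For a constant learning rate,
\[
u(x)=\frac{e^{-x/N}-e^{-x}}{1-e^{-x}}\qquad\text{and}\qquad\frac Ne-Ne^{-N}\le\Gamma\le\frac Ne .
\]
\end{theorem}

\begin{proof}
The $\xi_a$ have finite mean, so $g_b\pi_b(g)\le g_b\Prb(\xi_b-\xi_{a^\star}\ge g_b)\to0$ as $g_b\to\infty$. Thus $\mathcal L$ is continuous on $\mathcal D$.

Put $\bar p_b=T^{-1}\sum_{t<T}\E p_b(t)$. For the first claim we must show that $\sum_bg_b\bar p_b\to\mathcal L(\bar g)$ along any sequence with $g\to\bar g$. At horizons $t\in[T/L,T]$, the scaled gaps are $(1+o(1))g$. So Theorem \ref{law} gives $\bar p_b\to\pi_b(\bar g)$, which settles the arms with $\bar g_b<\infty$.

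Suppose $\bar g_b=\infty$. Some two consecutive means between $r_b$ and $r^\star$ differ by $d\ge\Delta_b/N$. Split the arms there and apply Lemma \ref{bad}(ii) with $\epsilon=1/(2K)$. Outside an event of probability $e^{-cg_b}+CT^{-c}$, we have $p_b(t)\le q(t)$ at every quiet time in $[\sqrt T,T]$. At most $T^{1-\epsilon}\sum_{t<T}q(t)$ times in $[1,T)$ are not quiet. By Lemma \ref{floor},
\[
\bar p_b\le e^{-cg_b}+CT^{-c}.
\]
Since $g_b\to\infty$ and $g_b\le CL^{1+\kappa}$, we get $g_b\bar p_b\to0$. This proves the first claim.

Now let $g$ maximize $\mathcal L$, fix $a^\star$ with $g_{a^\star}=0$, and let $\G$ be the set of arms with $g_a<\infty$. The maximum is positive, so $|\G|\ge2$. By \eqref{deriv}, for $b\in\G\setminus\{a^\star\}$,
\[
\frac{\partial\mathcal L}{\partial g_b}=\pi_b-\sum_{a\in\G\setminus\{b\}}(g_b-g_a)m_{ab}.
\]
This is positive if $g_b=0$. Hence $g_b>0$ and the derivative vanishes. Let $b$ and $b'$ have the largest and smallest gaps in $\G\setminus\{a^\star\}$. In each of their equations the terms with $a\neq a^\star$ have a single sign. Dropping them gives
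\[
g_b\,\frac{m_{a^\star b}}{\pi_b}\le1\le g_{b'}\,\frac{m_{a^\star b'}}{\pi_{b'}} .
\]
The ratio $m_{a^\star b}/\pi_b$ is the mean of the decreasing function $\ell_{a^\star}$ under the density proportional to $\ell_b\Pi$. The likelihood ratio $\ell_b/\ell_{b'}$ is non-increasing. So Chebyshev's association inequality gives $m_{a^\star b}/\pi_b\ge m_{a^\star b'}/\pi_{b'}$, and hence $g_b\le g_{b'}$.

Thus the gaps in $\G\setminus\{a^\star\}$ share one value $x$, and $\mathcal L(g)=x(1-\pi_{a^\star})$. Moving an arm from $\infty$ to $x$ would strictly lower $\pi_{a^\star}$, so $\G=\mathcal A$ and $\max\mathcal L=\Gamma$. This gives the upper bound on $\sup_r\Rg(T)$. For the lower bound, take $r^\star$ in the interior of $J$ with $v^\star$ close to $\bar v$, and give all other arms the gap $x\alpha_Tv^\star/(2L)$.

Finally let $\kappa=0$, so that $\beta=1/N$. Then
\[
\frac{d}{dy}\Big(\frac{1+e^{-x}y}{1+y}\Big)^{\beta}=-(1-e^{-x})\,\beta\,(1+y)^{-1-\beta}(1+e^{-x}y)^{-(N-1)\beta},
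\]
which gives the formula for $u$. The bounds on $\Gamma$ follow from $u(x)\le e^{-x/N}$ and from taking $x=N$.
\end{proof}

\noindent For example, take a constant learning rate and $B=1/2$. The worst-case regret is then close to $\frac{\alpha N}{8e}\,T/\log T$ unless $N$ is very small. With two arms $\Gamma\approx0.557$, and the wrong arm leads with probability $1/(1+T^{4\Delta/\alpha})+o(1)$, where $\Delta$ is the gap.

\noindent\hrulefill

\head{Discussion on Best Arm Identification.}
After $T$ plays, soft-max resolves gaps of order $\alpha_T/\log T$ and no smaller. The o.d.e.\ bound improves as $\alpha$ grows and ignores the baseline. The true worst case is proportional to $\alpha$, and for $J=[0,1]$ it is also proportional to $\max(B,1-B)^2$. The schedule $\alpha_t\sim\alpha/\log t$ improves the worst case by exactly one power of $\log T$.

Arms that are far from optimal drop out of \eqref{pi}, but they still count in $\beta$. So adding useless arms spreads out the noise through which the good arms are compared.

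There is a consistency check with the literature. With a constant learning rate and equal gaps $\Delta$, the formula for $u$ is about $T^{-2\Delta/(N\alpha v^\star)}$. This is summable in $T$ exactly when $\alpha<2\Delta/(Nv^\star)$, which is the condition under which Jia and Ouyang \cite{JO26} prove logarithmic regret for the diffusion model. It is only a check, because the error in Theorem \ref{law} is additive.

Some ingredients come from elsewhere. The function $\psi$ is the one in Kimura's fixation formula \cite{K62}, and an analogy between soft-max bandits and Kimura's diffusion is drawn in \cite{FP22}. The equation in Lemma \ref{ode} is of Knizhnik--Zamolodchikov type, and the integral solutions of such equations \cite{SV91} suggested \eqref{pi}. One best arm against equal rivals is the classical least favourable configuration in ranking and selection \cite{S54}.

We hold $N$ fixed and give no rate of convergence. Since the scaling is in $\log T$, we expect convergence to be slow. We also use that Bernoulli arms with close means have close second moments. Without this, \eqref{harmonic} should have different coefficients on the two halves of an edge, and we do not know whether a closed form survives.

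\end{document}
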